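# A Lagrangian Criterion for Bi-Lipschitz Stability of Compact Feasible Regions in Inequality Constrained Nondifferentiable Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

In nonsmooth optimization the subdifferential of the Lagrangian may be smaller than the sum of the subdifferentials of its terms. In this paper, we show that for finitely many locally Lipschitz inequality constraints the smaller set controls the geometry of the problem. A compact feasible region keeps its topological type under all small perturbations, measured by function values and aggregate Jacobians, if and only if no convex combination of active constraint functions is Clarke stationary at a feasible point. The region is then a Lipschitz manifold with boundary, and the perturbed regions are its images under bi-Lipschitz homeomorphisms of the whole space. Under the same constraint qualification, two compact level sets are bi-Lipschitz equivalent unless the closed interval between the levels contains the value of a KKT point at which the Lagrangian itself is stationary. Neither a rank condition nor the existence of feasible directions is needed.

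**Keywords:** Nonsmooth optimization, constraint qualifications, generalized Jacobian, subgradient aggregation, topological stability, Lipschitz manifolds.

## 1 Introduction

In this paper, we study the shape of the feasible region and of the level sets of the problem

$$
\begin{cases}\text{minimize} & f(x)\\ \text{subject to} & g_i(x)\le 0,\quad i=1,\dots,p.\end{cases}\tag{1}
$$

The functions $f,g_i:\mathbb R^n\to\mathbb R$ are locally Lipschitz continuous, and $n$ and $p$ are arbitrary. We write $g=(g_1,\dots,g_p)$ and $L(x,\mu)=f(x)+\mu^Tg(x)$.

Our question comes from the interior point bundle method of Karmitsa, Mäkelä, and Ali [8]. During null steps that method keeps the multipliers fixed and aggregates the subgradients of all the functions with one set of weights. Its convergence analysis accordingly arrives at the condition $0\in\partial L(x,\mu)$, which is the form used in Clarke's multiplier rule [1, Theorem 6.1.1]. This is more selective than the condition

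$$
0\in\partial f(x)+\sum_i\mu_i\,\partial g_i(x),\tag{2}
$$

by which Karush-Kuhn-Tucker (KKT) points are defined in [8]. The Cottle constraint qualification assumed there is also a condition on sums of subdifferentials. We therefore ask what the feasible region looks like when the qualification is imposed only on the smaller sets $\partial(\mu^Tg)(x)$. We also ask whether level sets can change their shape at points that satisfy (2) although no Lagrangian is stationary there.

For smooth data the answers are classical. Guddat, Jongen, and Rückmann [5] proved that a compact feasible set is topologically stable exactly when the Mangasarian-Fromovitz condition holds. Level sets then change only at KKT values (see [5, 7]). For Lipschitz data, the Cottle condition supplies a common descent direction for the active constraints. The feasible region is then locally an epigraph [13], and such sets have bi-Lipschitz equivalent smooth approximations [2]. Nonsmooth critical point theory [3] deforms level sets under weaker assumptions, but by homotopies rather than homeomorphisms.

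Conditions on the functions $\mu^Tg$ are known to give metric regularity [14, Example 9.44]. For systems of equations, Lipschitz manifold structures have been obtained from a strong rank assumption, under which Clarke's inverse function theorem applies (see [4, 15]). Kondo [9] showed that Lipschitz maps between compact manifolds with surjective generalized differentials can be approximated by smooth fibrations. In our setting, however, the Jacobians need not have full rank, and there may be no feasible direction at all.

We show that the weaker qualification is nevertheless sufficient. Near a point where it holds and some constraint is active, a bi-Lipschitz change of variables turns $\max_i g_i$ into a coordinate function (Theorem 4.1). For compact feasible regions the qualification is necessary and sufficient for stability (Theorem 4.3). Under it, compact level sets change only at values of KKT points with a stationary Lagrangian (Theorem 4.4). For the strictly feasible parts of compact level sets, subgradients from strictly feasible points suffice (Theorem 4.5). To our knowledge, these results are new.

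The difficulty is that each multiplier has its own descent direction, while the multiplier jumps across the kinks of the maximum function. We round off the maximum in finitely many steps, each of which involves only nearly equal multipliers. Every step can then be realized locally by sliding points along a single direction.

The paper proceeds in the following order. Section 2 collects the definitions and the facts that we quote. In Section 3, we construct the change of variables and, in Section 4, we derive the results on feasible regions and level sets. Section 5 contains an example and Section 6 some closing remarks.

## 2 Background and Regularity Conditions

We denote by $\|\cdot\|$ the Euclidean norm and the corresponding matrix norm, by $B(x;r)$ a closed ball, and by $\mathbb B$ the closed unit ball of $p\times n$ matrices. The vector of ones is $\mathbf 1$. A homeomorphism is *$C$-bi-Lipschitz* if both it and its inverse have Lipschitz constant $C$. Smooth means $C^\infty$.

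The generalized Jacobian $\partial g(x)$ is the convex hull of all limits of Jacobian matrices $Dg(x_k)$ with $x_k\to x$. For a real-valued function it is the subdifferential, whose elements we write as columns. We use the following facts from [1, Sections 2.3 and 2.6].

**THEOREM 2.1.** *Let all the functions below be locally Lipschitz continuous.*

1. *The set $\partial g(x)$ is nonempty, convex, and compact, and it depends upper semicontinuously on $x$.*
2. *We have $\partial(\varphi\circ g)(x)\subset\operatorname{conv}\{J^T\theta\mid J\in\partial g(x),\ \theta\in\partial\varphi(g(x))\}$ and $\partial(\mu^Tg)(x)=\{J^T\mu\mid J\in\partial g(x)\}$.*
3. *The subdifferential of a finite maximum lies in the convex hull of the subdifferentials of the active terms.*
4. *If $s$ is smooth, then $\partial\big((1-s)H+sH'\big)\subset(1-s)\partial H+s\,\partial H'+(H'-H)\nabla s$.*
5. *We have $H(y)-H(x)=\xi^T(y-x)$ for some subgradient $\xi$ of $H$ at a point of $[x,y]$.*

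Let $\Delta=\{\mu\in\mathbb R^p\mid\mu\ge0,\ \mathbf 1^T\mu=1\}$, and put

$$
h(x)=\max_i g_i(x),\qquad \Delta(x)=\{\mu\in\Delta\mid\mu^Tg(x)=h(x)\}.
$$

The feasible region is $S=\{x\mid h(x)\le0\}$, and the level sets are $S_t=\{x\in S\mid f(x)\le t\}$.

**DEFINITION 2.2.** A point $x$ is *noncritical* for $g$ if $0\notin\partial(\mu^Tg)(x)$ for all $\mu\in\Delta(x)$. The *Lagrangian constraint qualification* (LCQ) holds at $x\in S$ if $h(x)<0$ or $x$ is noncritical for $g$.

Replacing $\partial(\mu^Tg)(x)$ by the larger set $\sum_i\mu_i\partial g_i(x)$ gives the Cottle condition. Thus, the Cottle condition implies LCQ.

**DEFINITION 2.3.** A point $x\in S$ is a *Lagrangian KKT point* if $0\in\partial L(x,\mu)$ for some $\mu\ge0$ with $\mu^Tg(x)=0$.

The level set $S_t$ is the feasible region of the system $(f-t,g)$ of $p+1$ constraints. This connects the two definitions.

**LEMMA 2.4.** *Suppose that LCQ holds at $x\in S_t$, and that $x$ is not a Lagrangian KKT point with $f(x)=t$. Then LCQ holds at $x$ for the system $(f-t,g)$.*

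PROOF. Otherwise, there is a nonzero $(\mu_0,\mu)\ge0$ with $\mu_0(f(x)-t)=0$, $\mu^Tg(x)=0$, and $0\in\partial(\mu_0f+\mu^Tg)(x)$. The case $\mu_0=0$ contradicts LCQ. If $\mu_0>0$, then $f(x)=t$ and $x$ is a Lagrangian KKT point with multiplier $\mu/\mu_0$. □

Next we specify the perturbations. The set

$$
A_r(x)=\operatorname{conv}\Big(\bigcup_{y\in B(x;r)}\partial g(y)\Big)+r\mathbb B
$$

consists, up to an error $r$, of the Jacobians near $x$ aggregated with the same weights in every row.

**DEFINITION 2.5.** Let $\Omega\subset\mathbb R^n$ be bounded and open. A locally Lipschitz map $\tilde g:\mathbb R^n\to\mathbb R^p$ is an *$r$-perturbation* of $g$ on $\Omega$ if

$$
\|\tilde g(x)-g(x)\|\le r\quad\text{and}\quad\partial\tilde g(x)\subset A_r(x)\qquad\text{for all }x\in\Omega .
$$

We write $\tilde h=\max_i\tilde g_i$.

For continuously differentiable maps, letting $r\to0$ gives the usual $C^1$ convergence on $\Omega$. In general, $g+b$ is an $r$-perturbation whenever $\|b\|\le r$. So is the convolution of $g$ with a smooth probability density supported sufficiently near the origin, since its Jacobian is an average of nearby Jacobians of $g$. In particular, smooth $r$-perturbations exist for every $r>0$.

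## 3 Construction

In this section, we show that near noncritical points the functions $h$ and $\tilde h$ differ only by a bi-Lipschitz change of variables. We begin with the two ingredients of the construction.

**Sliding along one direction.** The first ingredient is a variant of the usual implicit function argument. It requires nothing at the points where the two functions agree.

**LEMMA 3.1.** *Let $H,H':\mathbb R^n\to\mathbb R$ be locally Lipschitz continuous, and let $U=\{x\mid H(x)\ne H'(x)\}$ be bounded. Suppose that there are a unit vector $u$ and numbers $c,M>0$ such that*

$$
\xi^Tu\ge c\quad\text{and}\quad\|\xi\|\le M\qquad\text{for all }x\in U,\ \xi\in\partial H(x)\cup\partial H'(x).
$$

*Then there is a $(1+2M/c)$-bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^n$ such that $H'\circ\Phi=H$ and $\|\Phi(x)-x\|\le|H(x)-H'(x)|/c$ for all $x$.*

PROOF. A line parallel to $u$ meets the open set $U$ in disjoint bounded open intervals. On the closure of such an interval $I$, both functions increase at rate at least $c$ by Theorem 2.1(5), and they agree at the two endpoints. We define $\Phi=(H'|_I)^{-1}\circ H|_I$ on $I$, and $\Phi(x)=x$ outside $U$.

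This is a bijection with $H'\circ\Phi=H$. Writing $\Phi(x)=x+\tau(x)u$, we have

$$
c|\tau(x)|\le|H'(\Phi(x))-H'(x)|=|H(x)-H'(x)|.
$$

In particular, $\tau$ is continuous at every point outside $U$.

Let $x_0\in U$. The segment $[x_0,\Phi(x_0)]$ has a convex open neighborhood $O\subset U$, on which both functions have Lipschitz constant $M$. For $x$ close to $x_0$, the point $y=x+\tau(x_0)u$ satisfies

$$
|H'(y)-H(x)|\le|H'(y)-H'(\Phi(x_0))|+|H(x_0)-H(x)|\le2M\|x-x_0\|.
$$

Hence $H'(y+su)=H(x)$ for some $s$ with $|s|\le2M\|x-x_0\|/c$ and $y+su\in O$. The segment $[x,y+su]$ lies in $U$, so $\Phi(x)=y+su$. We obtain

$$
|\tau(x)-\tau(x_0)|\le(2M/c)\|x-x_0\|\qquad\text{for all $x$ close to $x_0$.}
$$

Thus, $\tau$ is continuous on $\mathbb R^n$ and has Lipschitz constant $2M/c$ on every segment whose relative interior lies in $U$. Any other segment can be split at its first and last points outside $U$, where $\tau$ vanishes. Therefore, $\tau$ has this Lipschitz constant globally. Exchanging $H$ and $H'$ gives the same estimate for $\Phi^{-1}$. □

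**Rounding the maximum.** Subtracting $\eta\|\theta\|^2$ inside $\max_{\theta\in\Delta}\theta^Tz$ is a standard smoothing device [10]. We build up this quadratic term one cutting plane at a time, so that each plane is effective only on a set of small diameter. The idea of cutting small slices from a convex set is borrowed from the theory of dentability [11].

Let $\kappa\in(0,1]$ and $\eta>0$. Choose a set $V=\{w_1,\dots,w_\nu\}\subset\Delta$ such that the balls $B(w_k;\kappa)$ cover $\Delta$, and put $R=\lceil\kappa^{-2}\rceil$ and $N=R\nu$. The functions

$$
\ell_{w,k}(\theta)=\eta\big(\|\theta\|^2-\|\theta-w\|^2-k\kappa^2\big),\qquad w\in V,\quad k=0,\dots,R,
$$

are affine in $\theta$. List those with $k<R$ as $\ell_1,\dots,\ell_N$, in order of nonincreasing $k$, and define

$$
q_0=0,\qquad q_j=\max\{q_{j-1},\ell_j\},\qquad
\varphi_j(z)=\max_{\theta\in\Delta}\big(\theta^Tz-q_j(\theta)\big).\tag{3}
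$$

Then $\varphi_0(z)=\max_iz_i$. Since $q_j$ is convex, $\partial\varphi_j(z)$ is the set of maximizers in (3), see [12, Theorem 23.5]. Note that $N$ does not depend on $\eta$.

**LEMMA 3.2.** *The functions (3) have the following properties.*

1. *We have $\varphi_0-\eta\le\varphi_j\le\varphi_0$, and $\theta^Tz\ge\varphi_0(z)-\eta$ for all $\theta\in\partial\varphi_j(z)$.*
2. *For each $j\ge1$ there is a $w\in V$ such that $\partial\varphi_{j-1}(z)\cup\partial\varphi_j(z)\subset B(w;2\kappa)$ whenever $\varphi_{j-1}(z)\ne\varphi_j(z)$.*
3. *For each $z$, the set $\{\theta\in\Delta\mid\theta^Tz-q_N(\theta)\ge\varphi_N(z)-2\eta\kappa^2\}$ has diameter at most $4\kappa$.*

PROOF. On $\Delta$ we have $0\le q_j(\theta)\le\eta\|\theta\|^2\le\eta$, which gives the first property.

Let $\ell_j=\ell_{w,k}$. By the order of the list and the fact that every $\ell_{w',R}$ is nonpositive on $\Delta$, we have

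$$
q_{j-1}(\theta)\ge\max_{w'\in V}\ell_{w',k+1}(\theta)\ge\eta\big(\|\theta\|^2-(k+2)\kappa^2\big)\qquad\text{for }\theta\in\Delta .
$$

Hence

$$
\ell_j(\theta)\ge q_{j-1}(\theta)\quad\Longrightarrow\quad\|\theta-w\|^2\le2\kappa^2.\tag{4}
$$

Suppose that $\varphi_j(z)\ne\varphi_{j-1}(z)$, that is, $\varphi_j(z)<\varphi_{j-1}(z)$. A maximizer for $\varphi_{j-1}(z)$ must satisfy $\ell_j>q_{j-1}$, since otherwise the two values would be equal. If a maximizer for $\varphi_j(z)$ satisfied $\ell_j<q_{j-1}$, then $q_j=q_{j-1}$ near it. It would be a local, and by concavity a global, maximizer for $\varphi_{j-1}(z)$, and the values would again be equal. The second property now follows from (4).

Finally, let $\pi$ maximize $Q(\theta)=\theta^Tz-\eta\|\theta\|^2$ on $\Delta$. Since

$$
\eta(\|\theta\|^2-\kappa^2)\le q_N(\theta)\le\eta\|\theta\|^2,
$$

we have $\varphi_N(z)\ge Q(\pi)$, and every $\theta$ in the set under consideration satisfies $Q(\theta)\ge Q(\pi)-3\eta\kappa^2$. Strong concavity gives $Q(\theta)\le Q(\pi)-\eta\|\theta-\pi\|^2$. Thus, $\|\theta-\pi\|\le\sqrt3\,\kappa$. □

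**Change of variables.** We now combine the two lemmas.

**THEOREM 3.3.** *Let $\Omega$ be bounded and open, and let $Z\subset\Omega$ be a compact set of noncritical points for $g$. Then there are an open set $W$ with $Z\subset W\subset\Omega$ and numbers $r_0,C>0$ with the following property. For every $r\in(0,r_0]$ and every $r$-perturbation $\tilde g$ of $g$ on $\Omega$, there is a $C$-bi-Lipschitz homeomorphism $\Phi$ of $\mathbb R^n$ that is the identity outside $\Omega$, moves no point by more than $Cr$, and satisfies*

$$
\tilde h(\Phi(x))=h(x)\qquad\text{for all }x\in W.
$$

*Moreover, every point of $\Phi(W)$ is noncritical for $\tilde g$.*

PROOF. We may assume that $Z$ is nonempty.

*Step 1: (Directions.)* Let $\Lambda$ bound the norms of all matrices in $A_1(y)$, $y\in\Omega$. For $x\in Z$, the number

$$
c(x)=\min\{\|J^T\mu\|\mid J\in\partial g(x),\ \mu\in\Delta(x)\}
$$

lies in $(0,\Lambda]$. Choose $\rho(x)\in(0,1]$ so that $B(x;\rho(x))\subset\Omega$ and, for all $y$ in this ball,

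$$
A_{\rho(x)}(y)\subset\partial g(x)+\tfrac14c(x)\mathbb B,\tag{5}
$$

$$
\theta\in\Delta,\ \ \theta^Tg(y)\ge h(y)-\rho(x)\quad\Longrightarrow\quad\operatorname{dist}(\theta,\Delta(x))\le\frac{c(x)}{4\Lambda}.\tag{6}
$$

Upper semicontinuity gives (5). If (6) failed for arbitrarily small radii, the offending vectors $\theta$ would have an accumulation point in $\Delta(x)$, which is impossible.

Cover $Z$ by the interiors $B_1,\dots,B_m$ of finitely many of these balls, with centers $x_1,\dots,x_m$, and set

$$
c=\tfrac18\min_lc(x_l),\qquad\rho=\min_l\rho(x_l),\qquad\kappa=\frac{c}{5\Lambda}.
$$

For $v\in\Delta$ and $y\in\Omega$, define the possibly empty convex set

$$
T_v(y)=\operatorname{conv}\{J^T\theta\mid J\in A_\rho(y),\ \theta\in\Delta\cap B(v;5\kappa),\ \theta^Tg(y)\ge h(y)-\rho\}.
$$

Its elements have norm at most $\Lambda$. We claim that for each $l$ and $v$ there is a unit vector $u_{l,v}$ with

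$$
\xi^Tu_{l,v}\ge2c\qquad\text{for all }y\in B_l,\ \xi\in T_v(y).\tag{7}
$$

There is nothing to prove if $T_v(y)$ is empty for all $y\in B_l$. Otherwise, (6) and the inequality $10\kappa\le c(x_l)/(4\Lambda)$ give a $\mu\in\Delta(x_l)$ within distance $c(x_l)/(2\Lambda)$ of every point of $B(v;5\kappa)$.

Let $u_{l,v}$ be the normalized least-norm element of the convex set $\{J^T\mu\mid J\in\partial g(x_l)\}$. Then $\mu^TJu_{l,v}\ge c(x_l)$ for $J\in\partial g(x_l)$. By (5) and $\|\mu\|\le1$, every pair $J,\theta$ in the definition of $T_v(y)$ satisfies

$$
\theta^TJu_{l,v}\ge c(x_l)-\tfrac14c(x_l)-\tfrac12c(x_l)\ge2c .
$$

This proves (7).

Choose $\delta>0$ and smooth functions $\chi_l\ge0$ with compact supports in $B_l$, such that $\sum_l\chi_l\le1$ everywhere and equality holds on

$$
W'=\{x\mid\operatorname{dist}(x,Z)\le2\delta\}.
$$

Put $W=\{x\mid\operatorname{dist}(x,Z)<\delta\}$, $s_0=0$, and $s_l=\chi_1+\dots+\chi_l$. Let $\Gamma$ bound all the norms $\|\nabla s_l\|$.

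We use the functions (3) with the above $\kappa$ and with $\eta=r/\kappa^2\ge r$. Put $N'=2N+\nu$, and choose $r_0$ so small that $r\le r_0$ implies

$$
3\eta\le\rho,\qquad\Gamma\eta\le c,\qquad mN'\eta/c\le\delta.\tag{8}
$$

*Step 2: (Elementary pairs.)* Call a pair $H,H'$ of locally Lipschitz functions *elementary* if $|H-H'|\le\eta$ on $\Omega$ and there is a single $v\in\Delta$ such that

$$
\partial H(y)\cup\partial H'(y)\subset T_v(y)\qquad\text{whenever }y\in\Omega\text{ and }H(y)\ne H'(y).
$$

For such a pair put $H_l=(1-s_l)H+s_lH'$. The functions $H_{l-1}$ and $H_l$ differ only at points $y\in B_l$ with $H(y)\ne H'(y)$. At these points their subgradients lie in $T_v(y)+B(0;c)$, by Theorem 2.1(4) and (8). In view of (7), Lemma 3.1 applies with $u=u_{l,v}$ and $M=2\Lambda$. It gives a map $\Phi_l$ with $H_l\circ\Phi_l=H_{l-1}$.

The composition $\Psi=\Phi_m\circ\dots\circ\Phi_1$ is $(1+4\Lambda/c)^m$-bi-Lipschitz, is the identity outside $\Omega$, and moves points by at most $m\eta/c$. Since $H_m\circ\Psi=H$ and $H_m=H'$ on $W'$, we have

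$$
H'(\Psi(x))=H(x)\qquad\text{whenever }\Psi(x)\in W'.\tag{9}
$$

*Step 3: (A chain from $h$ to $\tilde h$.)* By Lemma 3.2(1), Lemma 3.2(2), and Theorem 2.1(2), each pair $\varphi_{j-1}\circ g,\ \varphi_j\circ g$ is elementary. The same holds with $\tilde g$ in place of $g$. Indeed, $\partial\tilde g(y)\subset A_\rho(y)$, and $\theta^T\tilde g(y)\ge\tilde h(y)-\eta$ implies

$$
\theta^Tg(y)\ge h(y)-\eta-2r\ge h(y)-\rho .
$$

It remains to connect $\varphi_N\circ g$ to $\varphi_N\circ\tilde g$. For $k=1,\dots,\nu$ let

$$
\psi_k(z)=\max\{\theta^Tz-q_N(\theta)\mid\theta\in\Delta\cap B(w_k;\kappa)\}.
$$

Each $\psi_k$ is convex with Lipschitz constant $1$, its subgradients are the maximizers, and $\max_k\psi_k=\varphi_N$. We replace $g$ by $\tilde g$ in one term at a time:

$$
K_k=\max\{\psi_1\circ\tilde g,\dots,\psi_k\circ\tilde g,\ \psi_{k+1}\circ g,\dots,\psi_\nu\circ g\},\qquad k=0,\dots,\nu .
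$$

Then $K_0=\varphi_N\circ g$ and $K_\nu=\varphi_N\circ\tilde g$. On $\Omega$ we have $|K_k-K_0|\le r$ and $|K_k-K_{k-1}|\le r$.

Suppose that $y\in\Omega$ and $K_{k-1}(y)\ne K_k(y)$. Let $\Theta$ consist of the maximizers of all terms that are active at $y$ in either of these two functions. Every $\theta\in\Theta$ satisfies

$$
\theta^Tg(y)-q_N(\theta)\ge\varphi_N(g(y))-2r .
$$

As $q_N\ge0$, this gives $\theta^Tg(y)\ge h(y)-\rho$. As $r=\eta\kappa^2$, Lemma 3.2(3) shows that $\Theta$ has diameter at most $4\kappa$.

The two maxima differ only in their $k$th term, so this term is active in the larger of them. Hence $\Theta$ meets $B(w_k;\kappa)$, and $\Theta\subset B(w_k;5\kappa)$. By Theorem 2.1(2) and (3), the pair $K_{k-1},K_k$ is elementary with $v=w_k$.

*Step 4: (Composition.)* We have obtained a chain

$$
h=\varphi_0\circ g,\ \dots,\ \varphi_N\circ g=K_0,\ \dots,\ K_\nu=\varphi_N\circ\tilde g,\ \dots,\ \varphi_0\circ\tilde g=\tilde h
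$$

of $N'$ elementary pairs. Let $\Phi$ be the composition of the corresponding maps from Step 2. The required bounds hold with

$$
C=\max\{(1+4\Lambda/c)^{mN'},\ mN'/(c\kappa^2)\}.
$$

By (8), all intermediate images of a point $x\in W$ remain in $W'$. Thus, (9) gives $\tilde h(\Phi(x))=h(x)$.

Finally, let $y\in\Phi(W)\subset W'$, let $J\in\partial\tilde g(y)$, and let $\mu\in\Delta$ satisfy $\mu^T\tilde g(y)=\tilde h(y)$. Then $J^T\mu\in T_\mu(y)$, and $y$ lies in some $B_l$. By (7), $J^T\mu\ne0$. □

## 4 Stability Analysis

We first draw the local consequences of Theorem 3.3. After that, we characterize the stable compact feasible regions. Finally, we treat the level sets and their strictly feasible parts.

**THEOREM 4.1.** *Let $x$ be noncritical for $g$. Then there is a bi-Lipschitz homeomorphism $\Psi$ of an open neighborhood of $x$ onto an open subset of $\mathbb R^n$ whose last coordinate is $h$. In particular, if LCQ holds at every point of $S$, then $S$ is an $n$-dimensional Lipschitz manifold with boundary $\{h=0\}$.*

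PROOF. Apply Theorem 3.3 with $Z=\{x\}$ and a smooth perturbation $\tilde g$. The point $y_0=\Phi(x)$ is noncritical for $\tilde g$. Hence the convex set

$$
\{D\tilde g(y_0)^T\mu\mid\mu\in\Delta,\ \mu^T\tilde g(y_0)=\tilde h(y_0)\},
$$

which contains $\partial\tilde h(y_0)$, does not contain zero. Choose $u$ with $\xi^Tu>0$ for all $\xi\in\partial\tilde h(y_0)$, and let $P$ be the orthogonal projection onto $u^\perp\cong\mathbb R^{n-1}$.

Every generalized Jacobian of $\Xi(y)=(Py,\tilde h(y))$ at $y_0$ is nonsingular. By Clarke's inverse function theorem [1, Theorem 7.1.1], $\Xi$ is a bi-Lipschitz homeomorphism near $y_0$. We take $\Psi=\Xi\circ\Phi$. □

**COROLLARY 4.2.** *Suppose that LCQ holds at $x\in S$ and that $x$ is not a Lagrangian KKT point. Then the improvement function $y\mapsto\max\{f(y)-f(x),h(y)\}$ is the last coordinate of a bi-Lipschitz chart around $x$. In particular, there is a Lipschitz curve $y(t)$ with $y(0)=x$ and*

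$$
f(y(t))\le f(x)-t,\qquad g(y(t))\le-t\mathbf 1\qquad\text{for small }t\ge0 .
$$

PROOF. By Lemma 2.4, Theorem 4.1 applies to the system $(f-f(x),g)$. Put $y(t)=\Psi^{-1}(\Psi(x)-te_n)$, where $e_n$ is the last unit vector. □

REMARK 4.1. Section 3 and the proof of the first assertion of Theorem 4.1 use only that $\Delta$ is a compact convex subset of the unit ball and that $h=\max_{\theta\in\Delta}\theta^Tg$. They apply, for instance, to the largest eigenvalue of a locally Lipschitz symmetric matrix function. In that case $\Delta$ is the set of positive semidefinite matrices of trace one.

**THEOREM 4.3.** *Let $S$ be compact, and let $\Omega$ be a bounded open set containing $S$. For a perturbation $\tilde g$ of $g$ on $\Omega$, put $\tilde S=\{x\in\Omega\mid\tilde g(x)\le0\}$. The following statements are equivalent.*

- *(a) LCQ holds at every point of $S$.*
- *(b) There are $r_0,C>0$ such that, for every $r\in(0,r_0]$ and every $r$-perturbation $\tilde g$, some $C$-bi-Lipschitz homeomorphism of $\mathbb R^n$ maps $S$ onto $\tilde S$, is the identity outside $\Omega$, and moves no point by more than $Cr$.*
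- *(c) There is an $r>0$ such that $\tilde S$ is homeomorphic to $S$ for every smooth $r$-perturbation $\tilde g$.*

PROOF. Assume (a), and apply Theorem 3.3 with $Z=\{h=0\}$. On the compact set $\overline\Omega\setminus W$ we have $|h|\ge\alpha$ for some $\alpha>0$. The map $\Phi$ takes $\Omega$ onto itself. By uniform continuity of $h$ on $\overline\Omega$, we can decrease $r_0$ so that

$$
|\tilde h(\Phi(x))-h(x)|\le r+|h(\Phi(x))-h(x)|<\alpha\qquad\text{for all }x\in\Omega .
$$

Thus, $\tilde h\circ\Phi$ and $h$ have the same sign on $\Omega\setminus W$, and they are equal on $W$. This proves (b), which obviously implies (c).

Suppose now that (a) fails. Then there are $x_0\in S$, $\mu\in\Delta$, and $J\in\partial g(x_0)$ with $\mu^Tg(x_0)=0$ and $J^T\mu=0$. Fix any $r>0$. By adding a constant to a smooth $r/4$-perturbation, we obtain a smooth $r/2$-perturbation $\bar g$ with $\bar g(x_0)=g(x_0)$. We modify it in two ways.

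First, by Sard's theorem there is a $b$ with $\|b\|\le r/2$ such that $(b_i)_{i\in I}$ is a regular value of $(\bar g_i)_{i\in I}$ for every nonempty index set $I$. For the $r$-perturbation $\bar g-b$, the active gradients are linearly independent at every feasible point. Its feasible region in $\Omega$ therefore has no isolated points.

Second, let $\varepsilon\in(0,r/2]$, and choose a smooth $\zeta:[0,\infty)\to[0,1]$ that equals $1$ near $0$, vanishes on $[\varepsilon,\infty)$, and satisfies $|t\zeta'(t)|\le\varepsilon$. Such a function exists because $\int_0^\varepsilon dt/t=\infty$. Put

$$
a(x)=g(x_0)+J(x-x_0)+\|x-x_0\|^2\mathbf 1,\qquad
\tilde g(x)=\bar g(x)+\zeta(\|x-x_0\|)\big(a(x)-\bar g(x)\big).
$$

Outside $B(x_0;\varepsilon)$ we have $\tilde g=\bar g$. Since $a(x)-\bar g(x)=O(\|x-x_0\|)$, inside this ball we have

$$
\tilde g=\bar g+O(\varepsilon),\qquad D\tilde g=(1-\zeta)D\bar g+\zeta J+O(\varepsilon).
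$$

For $x\in\Omega\cap B(x_0;\varepsilon)$, both $D\bar g(x)$ and $J$ lie in the convex set $A_{r/2}(x)$. Hence $\tilde g$ is a smooth $r$-perturbation when $\varepsilon$ is small.

Moreover, $\tilde g(x_0)=g(x_0)\le0$, while $\mu^T\tilde g(x)=\|x-x_0\|^2$ near $x_0$. Thus, $x_0$ is an isolated feasible point. The two perturbed regions cannot both be homeomorphic to $S$, and (c) fails. □

REMARK 4.2. Suppose that every constraint is aggregated with its own weights. That is, enlarge $A_r(x)$ by letting the $i$th row range independently over $\operatorname{conv}\bigcup_{y\in B(x;r)}\partial g_i(y)$ before $r\mathbb B$ is added. The same proofs apply when $\partial g(x)$ is replaced by the set of matrices whose $i$th row lies in $\partial g_i(x)$, and statement (a) becomes the Cottle condition. Thus, LCQ corresponds to aggregation with common weights and the Cottle condition to aggregation with separate weights.

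**THEOREM 4.4.** *Let $a<b$. Suppose that $S_b$ is compact, that LCQ holds at every point of $S_b$, and that there is no Lagrangian KKT point $x$ with $a\le f(x)\le b$. Then some bi-Lipschitz homeomorphism of $\mathbb R^n$ maps $S_a$ onto $S_b$. Moreover, the inclusion $S_a\subset S_b$ is a homotopy equivalence.*

PROOF. Let $\Omega$ be an open ball containing $S_b$, and fix $t\in[a,b]$. By Lemma 2.4, the system $(f-t,g)$ satisfies LCQ on $S_t$. For $t'\ne t$, the system $(f-t',g)$ is a $|t-t'|$-perturbation of it. For all $t'\in[a,b]$ near $t$, Theorem 4.3 gives a bi-Lipschitz homeomorphism $\Phi$ with $\Phi(S_t)=S_{t'}$ that moves points by at most $C|t-t'|$.

By Theorem 4.1, the compact set $S_t$ is locally contractible, and hence a retract of a neighborhood in $\mathbb R^n$ [6, Theorem A.7]. Therefore, every continuous self-map of $S_t$ that is close enough to the identity is homotopic to it. Let $\iota$ be the inclusion between $S_t$ and $S_{t'}$. We apply this fact to $\iota\circ\Phi$ if $t'<t$, and to $\Phi^{-1}\circ\iota$ if $t'>t$. It follows that $\iota$ is a homotopy equivalence for $t'$ near $t$.

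By compactness, $[a,b]$ has a finite partition in which each pair of consecutive points is such a pair $t,t'$. Composition gives both assertions. □

For example, let $S_b$ be compact and let LCQ hold on it. If two components of $S_a$ lie in one component of $S_b$, then there is a Lagrangian KKT point with value in $[a,b]$. In the opposite direction, let $x$ be a Lagrangian KKT point. The last construction in the proof of Theorem 4.3, applied to $(f-f(x),g)$, makes $x$ a strict local minimizer of an arbitrarily small smooth perturbation of (1).

The method of [8] evaluates subgradients only in $S^\circ=\{x\mid h(x)<0\}$. For a locally Lipschitz function $\psi$, the limits of aggregates of such subgradients form the set

$$
\partial^\circ\psi(x)=\bigcap_{r>0}\overline{\operatorname{conv}}\bigcup_{y\in S^\circ\cap B(x;r)}\partial\psi(y)\ \subset\ \partial\psi(x).
$$

This smaller set controls the strictly feasible level sets $S_t^\circ=\{x\in S^\circ\mid f(x)<t\}$. To show this, we use a theorem of Siebenmann [16, Section 6]: a proper map of a topological manifold to an open interval, which near every point is a coordinate of some chart, is a trivial bundle.

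**THEOREM 4.5.** *Let $a<b$, and let $S_b$ be compact. Suppose that there are no $x\in S_b$ and nonzero $(\mu_0,\mu)\ge0$ such that*

$$
0\in\partial^\circ(\mu_0f+\mu^Tg)(x),\qquad\mu^Tg(x)=0,\qquad\text{and either }\mu_0=0\text{ or }f(x)\ge a .
$$

*Then $S_a^\circ$ and $S_b^\circ$ are homeomorphic.*

PROOF. Put $h_t=\max\{f-t,h\}$. We claim that there is an $\varepsilon>0$ such that, for all $t\in[a,b]$, every point with $-2\varepsilon\le h_t<0$ is noncritical for $(f-t,g)$.

Otherwise, there are $t_k\in[a,b]$, points $x_k\in S_{t_k}^\circ$, vectors $\lambda_k$ in the unit simplex of $\mathbb R^{p+1}$, and matrices $J_k\in\partial(f,g)(x_k)$ such that

$$
J_k^T\lambda_k=0,\qquad\lambda_k^T\big(f(x_k)-t_k,\ g(x_k)\big)=h_{t_k}(x_k)\to0 .
$$

Along a subsequence, $t_k\to t$, $x_k\to x\in S_t$, and $\lambda_k\to\lambda=(\mu_0,\mu)$. Then $\mu_0(f(x)-t)=0$ and $\mu^Tg(x)=0$. The matrices $J_k$ are bounded, so the subgradients $J_k^T\lambda\in\partial(\mu_0f+\mu^Tg)(x_k)$ tend to zero. This contradicts the assumption and proves the claim.

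Thus, the systems $(f-t+\varepsilon,\ g+\varepsilon\mathbf 1)$, $t\in[a,b]$, satisfy LCQ on their compact feasible regions. As in the proof of Theorem 4.4, a homeomorphism of $\mathbb R^n$ maps $\{h_a\le-\varepsilon\}$ onto $\{h_b\le-\varepsilon\}$. It also matches their interiors, which by Theorem 4.1 are $\{h_a<-\varepsilon\}$ and $\{h_b<-\varepsilon\}$.

Let $t\in\{a,b\}$. The map $h_t:\{-2\varepsilon<h_t<0\}\to(-2\varepsilon,0)$ is proper. By Theorem 4.1 and Siebenmann's theorem, it is a trivial bundle, possibly with empty fiber. In a trivialization, stretch $(-2\varepsilon,-\varepsilon)$ onto $(-2\varepsilon,0)$ while keeping $(-2\varepsilon,-3\varepsilon/2]$ fixed. Extending by the identity gives a homeomorphism of $\{h_t<-\varepsilon\}$ onto $\{h_t<0\}=S_t^\circ$. □

## 5 Example

The following example shows that the above results cover situations with no feasible direction. Let $\sigma(t)=2t\sin(\ln|t|)$ with $\sigma(0)=0$. This function is Lipschitz continuous, and $\partial\sigma(0)=[-2\sqrt2,2\sqrt2]$. On $\mathbb R^2$ define

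$$
g_1(x)=x_2-\sigma(x_1)-x_1,\qquad g_2(x)=-x_2+\sigma(x_1)-x_1,\qquad g_3(x)=x_1-1 .
$$

**Feasible region.** The set $S=\{x\mid|x_2-\sigma(x_1)|\le x_1\le1\}$ is compact, and LCQ holds on it. Indeed, let $h(x)=0$ and $\mu\in\Delta(x)$. Every subgradient of $\mu^Tg$ has second component $\mu_1-\mu_2$. If $\mu_1=\mu_2>0$, then $x=0$, $\mu_3=0$, and $\mu^Tg$ is the function $-x_1$. If $\mu_1=\mu_2=0$, it is the function $x_1-1$. Thus, $S$ is stable by Theorem 4.3.

Suppose that $td\in S$ for all small $t>0$. If $d_1\le0$, then $d=0$. If $d_1>0$, then $|d_2-2d_1\sin\ln(td_1)|\le d_1$ for all small $t$. This is impossible because the sine takes both values $\pm1$. Hence there is no nonzero feasible direction at the origin. The Cottle condition would supply one, so it fails for every description of $S$ by finitely many locally Lipschitz inequalities.

**A KKT point without a stationary Lagrangian.** Now minimize $f=g_1$ subject to the single constraint $g_2\le0$, for which the Cottle condition holds. The origin satisfies (2) with $\mu=1$, since

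$$
\partial f(0)+\partial g_2(0)=\{(s'-s-2,\,0)\mid s,s'\in\partial\sigma(0)\}\ni0 .
$$

By the preceding argument, there is no feasible descent direction at the origin.

However, the origin is not a Lagrangian KKT point. The second component of every element of $\partial L(0,\mu)$ is $1-\mu$, and $L(x,1)=-2x_1$. Corollary 4.2 therefore applies. In this case $y(t)=(t,\sigma(t))$ is a feasible descent curve, with $f(y(t))=g_2(y(t))=-t$.

## 6 Conclusions

We have shown that, for finitely many locally Lipschitz inequalities, the subdifferential of the Lagrangian governs the geometry of problem (1). The corresponding constraint qualification characterizes the compact feasible regions that are stable under the perturbations of Definition 2.5. When it holds, compact level sets change their bi-Lipschitz type only at values of Lagrangian KKT points.

The results are qualitative. The construction uses a number of steps that is exponential in $p$, and it is not proposed as a numerical method. The charts straighten the maximum of the constraints, and we do not claim that each constraint separately becomes monotone in them. Equality constraints are not covered, since a pair of opposite inequalities violates LCQ.
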